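\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title{A differential equation linking rational Gaussian $\beta$-ensembles to GUE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The mean eigenvalue densities of GOE and GSE satisfy linear differential equations with the GUE density on the right-hand side. We find all Gaussian $\beta$-ensembles with such a link. If $\beta/2=p/q$ in lowest terms, one differential operator, polynomial in $x$ and $n$, takes the density of each order $n\ge q$ to a nonzero multiple of the rescaled GUE density of order $pn$. If $n\ge2$, and $\beta$ is irrational or $n<q$, no operator with polynomial coefficients takes it to a GUE density. For $\beta=6$ we give an explicit equation and a recurrence coupling the moments to those of GUE.
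\end{abstract}
\maketitle

\section{Main results}

The Gaussian $\beta$-ensemble of order $n$, where $\beta>0$, has joint eigenvalue density proportional to
\[
\prod_{i<l}|\lambda_i-\lambda_l|^\beta\prod_{i=1}^n e^{-\lambda_i^2/2}.
\]
Let $\rho_{\beta,n}$ be its mean density, with total mass $n$. The values $\beta=1,2,4$ give GOE, GUE and GSE. We ask for which $\beta$ the GUE density can be obtained from $\rho_{\beta,n}$ by a differential operator.

If $\beta/2=p/q$ in lowest terms, let $\rho^{[r]}_{\beta,n}$ be the sum, over $i\equiv r\pmod q$, of the densities of the $i$-th largest eigenvalue. These $q$ functions add up to $\rho_{\beta,n}$.

\begin{theorem}\label{main}
Let $\beta=2p/q$ with coprime positive integers $p,q$. There are a linear differential operator $\mathcal A$ in $x$ with coefficients in $\R[x,n]$ and a polynomial $c\in\R[n]$, both depending only on $\beta$, such that for every integer $n\ge q$
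\begin{equation}\label{link}
\mathcal A\,\rho_{\beta,n}(x)=c(n)\,\rho_{2,pn}(\sqrt q\,x),\qquad c(n)\ne0 .
\end{equation}
Moreover, $\mathcal A\,\rho^{[r]}_{\beta,n}=q^{-1}\mathcal A\,\rho_{\beta,n}$ for every $r$ and every $n\ge q$.
\end{theorem}

\begin{theorem}\label{converse}
Let $n\ge2$, and suppose that $l\beta/2\notin\mathbb Z$ for $l=1,\dots,n$. If $A$ is a linear differential operator with polynomial coefficients and $A\rho_{\beta,n}=P(x)e^{-bx^2}$ for a polynomial $P$ and a real $b$, then $P=0$.
\end{theorem}

So for $n\ge2$ a relation $A\rho_{\beta,n}(x)=B[\rho_{2,M}(\sigma x)]\not\equiv0$, with some $M$, some $\sigma>0$ and operators $A,B$ with polynomial coefficients, exists if and only if $\beta/2$ is rational with denominator at most $n$.

We do not give $\mathcal A$ in closed form or determine its least order. For two families of $\beta$ we obtain a shorter equation. Here $\He_k$ are the monic Hermite polynomials for the weight $e^{-x^2/2}$.

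\begin{proposition}\label{family}
Let $m\ge2$ be an integer. There is a linear differential operator $L$ of order at most $2m-2$, with coefficients polynomial in $x$ and $M$, such that the equation
\begin{equation}\label{turan}
Lf=\frac{e^{-x^2/2}}{(M-m)!}\sum_{l=0}^{2m}(-1)^l\binom{2m}{l}\He_{M-m+l}(x)\He_{M+m-l}(x)
\end{equation}
is satisfied by $f(x)=m^{-1/2}\rho_{2/m,M}(x/\sqrt m)$ for $M\ge m$, and by $f=m\rho_{2m,n}$ for $M=mn+m-1$, $n\ge1$.
\end{proposition}

\begin{proposition}\label{six}
Let $n\ge1$, $\rho=\rho_{6,n}$, $u=\rho_{2,3n+2}$ and $X=12n+4-x^2$. Then
\begin{equation}\label{sixeq}
81\rho''''+45X\rho''-9x\rho'+(4X^2-27)\rho=\frac43\Bigl((X-6)u''-3xu'+(X^2-2X-6)u\Bigr).
\end{equation}
\end{proposition}

\section{Introduction and Preliminaries}

The GUE density $u=\rho_{2,M}$ satisfies
\begin{equation}\label{gue}
u'''+(4M-x^2)u'+xu=0,
\end{equation}
see F.~G\"otze and A.~Tikhomirov \cite{GT}, and \cite{RF} for the earlier history. M.~Ledoux \cite{L} coupled the moments of GOE and GSE to those of GUE. Y.~Naprienko \cite{N} stated this coupling for the densities and used it to carry a convergent expansion over from GUE. In our normalization his equation is
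\begin{equation}\label{nap}
4f'''+(4M-2-x^2)f'-2xf=-3u'-3xu .
\end{equation}
It holds for $f(x)=2^{-1/2}\rho_{1,M}(x/\sqrt2)$ and, when $M=2n+1$, also for $f=2\rho_{4,n}$. The proofs in \cite{L,N} start from Hermite function formulas for the densities that are special to $\beta=1,2,4$. This leaves open whether the link is special to these values too.

N.~Witte and P.~Forrester \cite{WF} found homogeneous equations of order five for $\beta=1,4$. A.~Rahman and P.~Forrester \cite{RF} extended the homogeneous equations to the cases where $\beta$ or $4/\beta$ is an even integer, and wrote them out for $\beta=6$ and $\beta=2/3$. These equations do not involve GUE. Rahman \cite[\S3.1]{Ra} remarks that there was no evidence of a relation between the moments for $\beta=6$ and those of GOE or GUE. We know of no other discussion of the question. Theorem~\ref{main} gives such a relation for every rational $\beta$, and Proposition~\ref{family} extends the coincidence of the GOE and GSE equations in \eqref{nap}. For even $\beta$ both densities in \eqref{link} are polynomials times $e^{-x^2/2}$, so there the point is that one operator serves all $n$.

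In Section~\ref{secComplex} we continue the densities to the complex plane and prove Theorem~\ref{converse}. In Section~\ref{secCollapse} we construct an operator which forces $q$ eigenvalues to sit at the point $x$. What remains is the $2p$-th moment of a characteristic polynomial, which by duality is an integral in $2p$ variables. In Section~\ref{secCluster} a second operator gathers these variables into two groups of $p$, and the resulting double integral leads to GUE. Section~\ref{secExplicit} contains the proofs of the two propositions, and Section~\ref{secMoments} treats moments. The construction was suggested by Virasoro singular vectors and by the triplet of fields in logarithmic minimal models \cite{FGST}, but the proofs use no conformal field theory.

Put $\kappa=\beta/2$ and $\Delta(t)=\prod_{i<l}(t_i-t_l)$. For $\theta>0$ let
\begin{equation}\label{mehta}
\langle F\rangle_{k,\theta}=\frac1{Z_{k,\theta}}\int_{\R^k}F(t)\,|\Delta(t)|^{2\theta}e^{-|t|^2/2}dt,\qquad
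Z_{k,\theta}=(2\pi)^{k/2}\prod_{l=1}^k\frac{\Gamma(1+l\theta)}{\Gamma(1+\theta)} .
\end{equation}
By Mehta's integral $\langle1\rangle_{k,\theta}=1$, see \cite[Chapter 4]{F2}. The moments of the characteristic polynomial are
\[
Q^{(N)}_{k,\theta}(x)=\langle\Pi^N\rangle_{k,\theta},\qquad \Pi=\prod_{i=1}^k(t_i-x),
\]
with $Z=Q=1$ for $k=0$. We use the duality of T.~Baker and P.~Forrester \cite{BF}, see also \cite[(1.5)]{RF}:
\begin{equation}\label{duality}
Q^{(2p)}_{N,\kappa}(x)=(-\kappa)^{pN}\,Q^{(N)}_{2p,1/\kappa}\bigl(\ii x/\sqrt\kappa\bigr).
\end{equation}
It holds for all $\kappa>0$ and integers $p\ge1$, $N\ge0$. Directly from the definitions,
\begin{equation}\label{gueQ}
\rho_{2,M+1}(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}\,M!}\,Q^{(2)}_{M,1}(x).
\end{equation}

An \emph{operator} without further qualification is a linear differential operator in $x$ with complex polynomial coefficients. It is \emph{polynomial in} a parameter if its finitely many coefficients are polynomials in $x$ and that parameter. For $y\in\R^k$ we write $s_r=\sum_iy_i^r$, so $s_0=k$, and
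\[
C_m=\{y_1>\dots>y_m>0>y_{m+1}>\dots>y_k\},\qquad 0\le m\le k .
\]
The following lemma is a form of the usual loop equations.

\begin{lemma}\label{insertion}
Let $g\in\C[s_1,s_2,\dots]$ have degree at most $d$, where $\deg s_r=r$. For $a\ge0$ and $\theta>0$ put
\[
[g]=\int_{C_m}g\,W\,dy,\qquad W=|\Delta(y)|^{2\theta}\prod_{i=1}^k|y_i|^ae^{-(x+y_i)^2/2}.
\]
Then $[g]=A_g[1]$, where the operator $A_g$ has order at most $d$, is polynomial in $k,a,\theta$, and does not depend on $m$.
\end{lemma}

\begin{proof}
Differentiation gives $[s_1g]=-(\partial_x+kx)[g]$. For $r\ge2$ the integral of $\sum_i\partial_i(y_i^{r-1}gW)$ over $C_m$ is zero, because all boundary terms vanish. Hence
\[
[s_rg]=-x[s_{r-1}g]+\Bigl[\sum_iy_i^{r-1}\partial_ig\Bigr]+(r-1+a)[s_{r-2}g]+\theta\sum_{l=0}^{r-2}\bigl[(s_ls_{r-2-l}-s_{r-2})g\bigr].
\]
The derivation $\sum_iy_i^{r-1}\partial_i$ sends $s_l$ to $ls_{l+r-2}$. So every bracket on the right has lower degree than $s_rg$, and the claim follows by induction.
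\end{proof}

Let $f(t)$ be a symmetric polynomial with coefficients in $\C[x,N]$, and fix $k$ and $\theta>0$. Substitute $t_i=x+y_i$, take $a=N$, and add the integrals over $C_m$ with the signs $(-1)^{N(k-m)}$. We get an operator $A$, polynomial in $N$, with
\begin{equation}\label{insertion2}
\langle f\,\Pi^N\rangle_{k,\theta}=A\,Q^{(N)}_{k,\theta},\qquad N=0,1,2,\dots
\end{equation}

\section{Densities in the complex plane}\label{secComplex}

In this section $k=n-1$ and $\omega=e^{2\pi\ii\kappa}$. Put
\[
w(y)=|\Delta(y)|^{2\kappa}\prod_{i=1}^k|y_i|^{2\kappa},\qquad
\varphi_x(y)=e^{-x^2/2}\prod_{i=1}^ke^{-(x+y_i)^2/2},\qquad
I_m(x)=\int_{C_m}w\,\varphi_x\,dy .
\]
The $(m+1)$-th largest eigenvalue has density $n!\,I_m/Z_{n,\kappa}$. The functions $I_m$ are entire and real on $\R$, and $I_m(-x)=I_{k-m}(x)$. Using Gaussian binomial coefficients, define
\[
Y_l=\sum_{m=l}^k\omega^{m-l}\binom ml_{\!\omega}I_m,\qquad 0\le l\le k .
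\]
Changes of basis of this kind are standard in connection problems for Selberg integrals, see \cite{FR}. Let $\mathcal H$ be the space of entire functions of at most polynomial growth in the quadrant $\re x\ge0$, $\im x\ge0$.

\begin{lemma}\label{growth}
(i) $AY_l\in e^{-(l+1)x^2/2}\mathcal H$ for every operator $A$.

(ii) The spaces $e^{-bx^2}\mathcal H$, $b\in\R$, are linearly independent.
\end{lemma}

\begin{proof}
(i) Put $y_0=0$. We claim that for $\im x\ge0$
\[
Y_l(x)=\int|\Delta(y_0,\dots,y_l)|^{2\kappa}|\Delta(v)|^{2\kappa}e^{-|v|^2/2}\prod_{i=0}^l\Bigl(e^{-(x+y_i)^2/2}\prod_{h=1}^{k-l}(x+y_i-v_h)^{2\kappa}\Bigr)dy\,dv .
\]
Here $y_1>\dots>y_l>0$, the variables $v_1>\dots>v_{k-l}$ are real, and arguments are taken in $[0,\pi]$. The integral is holomorphic for $\im x>0$ and continuous up to $\R$, so it is enough to consider real $x$.

Fix the set formed by the $k$ points $x+y_1,\dots,x+y_l,v_1,\dots,v_{k-l}$, and suppose that $m$ of them exceed $x$. The modulus of the integrand is then the integrand of $I_m$. The factors with $i=0$ have phase $\omega^{m-l}$. Every pair with $v_h>x+y_i$, $i\ge1$, gives one more $\omega$. The sum of these last phases over the choices of the $l$ points $x+y_i$ among the $m$ points is $\binom ml_\omega$. This proves the claim.

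For $\re x\ge0$ and $y\ge0$ we have $|e^{-(x+y)^2/2}|\le|e^{-x^2/2}|\,e^{-y^2/2}$, which gives (i) for $A=1$. If $x$ and all $v_h$ are shifted by the same real number, only the Gaussian factors change. So each derivative of $Y_l$ is the same integral with an extra polynomial factor in $x,y,v$, and the same estimate applies.

(ii) Let $\sum_bf_b(x)e^{-bx^2}=0$ be a finite sum with nonzero $f_b\in\mathcal H$. For the least $b$ we get $f_b(x)=O(e^{-\varepsilon x^2})$ as $x\to+\infty$, with $\varepsilon>0$. For large $r$ the function $g(z)=f_b(\sqrt z)(z+\ii)^{-r}$ is bounded and holomorphic in the upper half-plane and continuous up to $\R$. But $\int_\R\log|g(z)|\,(1+z^2)^{-1}dz=-\infty$, which forces $g=0$, see \cite[Chapter III]{Ko}. This is a contradiction.
\end{proof}

Suppose that $1,\omega,\dots,\omega^k$ are distinct. Then $\binom ml_\omega=\prod_{h=0}^{l-1}(\omega^m-\omega^h)/(\omega^l-\omega^h)$. For any function $g$ on these points, Newton's interpolation formula gives
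\begin{equation}\label{newton}
\sum_{m=0}^k\omega^mg(\omega^m)I_m=\sum_{l=0}^k\epsilon_l\,g[1,\omega,\dots,\omega^l]\,Y_l,\qquad \epsilon_l=\omega^l\prod_{h=0}^{l-1}(\omega^l-\omega^h)\ne0,
\end{equation}
where $g[\dots]$ is the divided difference.

\begin{proof}[Proof of Theorem~\ref{converse}]
The assumption says that $\omega^l\ne1$ for $1\le l\le k+1$. The divided differences of $1/z$ and $1/z^2$ at $z_0,\dots,z_l$ are
\[
\frac{(-1)^l}{z_0\cdots z_l}\qquad\text{and}\qquad\frac{(-1)^l}{z_0\cdots z_l}\sum_{h=0}^l\frac1{z_h}.
\]
For $z_h=\omega^h$ and $l\le k$ both are nonzero. By \eqref{newton},
\[
\sum_mI_m=\sum_l\gamma_lY_l,\qquad Y_0^*:=\sum_m\omega^{-m}I_m=\sum_l\gamma_l^*Y_l,
\]
with all $\gamma_l$ and $\gamma_l^*$ nonzero.

Assume $P\ne0$. Taking real or imaginary parts, we may suppose that $A$ and $P$ are real. By Lemma~\ref{growth} and the first expansion, $AY_l\ne0$ for exactly one $l$. By the second expansion, $AY_0^*\ne0$. On $\R$ this function is the complex conjugate of $AY_0$, so the exceptional index is $l=0$. Thus $A$ annihilates $Y_1,\dots,Y_k$, and therefore $I_1,\dots,I_k$.

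Let $\check A$ be obtained from $A$ by the change $x\mapsto-x$. Since $\rho_{\beta,n}$ is even, the same argument applies to $\check A$. As $k\ge1$, it gives $\check AI_k=0$, that is, $AI_0=0$. Hence $A\rho_{\beta,n}=0$, a contradiction.
\end{proof}

\section{From densities to characteristic polynomials}\label{secCollapse}

From now on $\kappa=p/q$ in lowest terms.

\begin{proposition}\label{step1}
There is an operator $B$ of order at most $(p+1)(q-1)$, polynomial in $n$, such that for all $n\ge q$ and all $r$
\begin{equation}\label{collapse}
B\rho^{[r]}_{\beta,n}(x)=\binom nq\frac{Z_{n-q,\kappa}}{Z_{n,\kappa}}\,e^{-qx^2/2}\,Q^{(2p)}_{n-q,\kappa}(x).
\end{equation}
\end{proposition}

For $q=1$ this is the definition of the density, with $B=1$. In the rest of the section $q\ge2$. Put
\[
j=q-1,\qquad d=j(p+1)=\kappa j(j+1)+j,
\]
and let $\lambda$ be the partition with $j$ parts equal to $p+1$. Let $D_i$ and $P_\mu$ be the Dunkl operators and Jack polynomials of the Appendix, with $\theta=\kappa$.

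Let $\chi$ be a $q$-periodic function on $\mathbb Z$, let $\operatorname{av}\chi$ be its mean over a period, and let $n_+(y)$ be the number of positive coordinates of $y$. For each $k\ge0$ define a tempered distribution on $\R^k$ by
\[
R^\chi_k(\varphi)=\int_{\R^k}\chi(n_+(y))\,w(y)\,\bigl(P_\lambda(D)\varphi\bigr)(y)\,dy .
\]
We evaluate $R_k^\chi(\varphi_x)$ in two ways.

\begin{lemma}\label{firstway}
There is an operator $B_0$ of order at most $d$, polynomial in $n=k+1$, such that
\[
R^\chi_k(\varphi_x)=k!\,B_0\sum_{m=0}^k\chi(m)I_m(x).
\]
For $n=q$ we have $B_0I_k\ne0$.
\end{lemma}

\begin{proof}
By \eqref{product}, $P_\lambda(D)\varphi_x=f\varphi_x$, where $f=P_\lambda(D_1-y_1-x,\dots,D_k-y_k-x)1$. For symmetric $g$,
\[
D_i(y_i^rg)=\partial_i(y_i^rg)+\kappa g\sum_{l=0}^{r-1}y_i^{r-1-l}(s_l-y_i^l).
\]
Hence each $\sum_i(D_i-y_i-x)^r$ acts on polynomials in $x,s_0,s_1,\dots$ by a formula that involves $k$ only through $s_0=k$. The expression of $P_\lambda$ in power sums does not depend on $k$. So $f$ is a fixed polynomial in $x,k,s_1,s_2,\dots$, of degree at most $d$ in the $s_r$. Lemma~\ref{insertion} with $a=2\kappa$ and $\theta=\kappa$, conjugated by $e^{-x^2/2}$, gives $\int_{C_m}wf\varphi_x\,dy=B_0I_m$. This proves the formula.

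If $n=q$, then $P_\lambda=(y_1\cdots y_k)^{p+1}$, so $f$ is $(-x)^d$ plus terms of lower degree in $x$. On $C_k$ all $y_i$ are positive, and $\varphi_x=\exp(-nx^2/2-xs_1-s_2/2)$. The substitution $y\mapsto y/x$ and dominated convergence give $B_0I_k/I_k\sim(-x)^d$ as $x\to+\infty$.
\end{proof}

The second evaluation resembles the concentration of Riesz distributions on the faces of a cone, studied in the Dunkl setting by M.~R\"osler \cite{Ro}. Define a measure on $\R^k$ by
\[
S_k=\sum_{J\subset\{1,\dots,k\},\ |J|=j}\delta(y_J)\,|\Delta(y_{J^c})|^{2\kappa}\prod_{l\notin J}y_l^{2p}.
\]

\begin{lemma}\label{secondway}
There is a constant $C\ne0$ such that $R^\chi_k=C\,(\operatorname{av}\chi)\,S_k$ for all $k$ and $\chi$.
\end{lemma}

\begin{proof}
Both $R_k^\chi$ and $S_k$ are zero for $k<j$. Both are homogeneous of degree
\begin{equation}\label{degree}
\kappa k(k+1)-d=\kappa\bigl(k(k+1)-j(j+1)\bigr)-j .
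\end{equation}

\emph{Continuation in the exponent.} For a symmetric function $g$ and large $\re a$ put
\[
U^\chi_{k,a}[g]=g(1/y_1,\dots,1/y_k)\,\chi(n_+(y))\,|\Delta(y)|^{2\kappa}\prod_i|y_i|^a .
\]
By \eqref{skew} and \eqref{cayley},
\[
[-a]_\mu\,U^\chi_{k,a}[P_\mu](\varphi)=U^\chi_{k,a}[1]\bigl(P_\mu(D)\varphi\bigr),\qquad
[-a]_\mu=\prod_{(i,l)\in\mu}\bigl(l-1-\kappa(i-1)-a\bigr).
\]
The right-hand side of the first formula is holomorphic for $\re a>0$. This continues every $U^\chi_{k,a}[g]$ meromorphically to that half-plane, as a distribution.

At $a=2\kappa$ the factor of the box $(i,l)$ vanishes exactly when $l-1=\kappa(i+1)$, that is, when $(i,l)=(hq-1,hp+1)$ for an integer $h\ge1$. So $[-2\kappa]_\mu=0$ if and only if $\mu\supset\lambda$. In particular $U^\chi_{k,a}[g]$ is regular at $a=2\kappa$ if $\deg g<d$. Also, $R^\chi_k$ is the value of $[-a]_\lambda U^\chi_{k,a}[P_\lambda]$ at $a=2\kappa$.

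\emph{Away from the origin.} Take a point of $\R^k$ with exactly $i<k$ zero coordinates and with $h$ positive ones. Near it write $y=(y',y'')$, where $y'$ consists of the $i$ small coordinates, and put $\chi'=\chi(\cdot+h)$. We have
\[
P_\lambda(1/y)=P_\lambda(1/y')+\sum_\nu g_\nu(1/y')\,\tilde g_\nu(1/y'')
\]
with symmetric $g_\nu$ of degree less than $d$. The functions $\tilde g_\nu(1/y'')$ and
\[
E_a=\prod_l|y''_l|^a\prod_{l,l'}|y'_{l'}-y''_l|^{2\kappa}
\]
are smooth near our point, and $E_a$ is entire in $a$. There we have, first for large $\re a$ and then by continuation,
\[
U^\chi_{k,a}[P_\lambda]=E_a\Bigl(U^{\chi'}_{i,a}[P_\lambda]\otimes|\Delta(y'')|^{2\kappa}+\sum_\nu U^{\chi'}_{i,a}[g_\nu]\otimes\tilde g_\nu(1/y'')|\Delta(y'')|^{2\kappa}\Bigr).
\]
Multiply by $[-a]_\lambda$ and put $a=2\kappa$. The sum over $\nu$ disappears, and near our point
\begin{equation}\label{local}
R^\chi_k=E_{2\kappa}\cdot R^{\chi'}_i\otimes|\Delta(y'')|^{2\kappa}.
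\end{equation}
Since $2\kappa(j+1)=2p$, the measures $S_k$ and $S_i$ satisfy the same relation.

\emph{The case $k=j$.} By \eqref{local}, $R_j^\chi$ is supported at the origin. It has degree $-j$, so $R^\chi_j=C(\chi)\delta$ for a linear functional $C(\cdot)$. Lemma~\ref{firstway} with $n=q$ gives
\begin{equation}\label{nq}
j!\,B_0\sum_{m=0}^j\chi(m)I_m=C(\chi)\,e^{-qx^2/2}.
\end{equation}
Here $\omega$ is a primitive $q$-th root of unity, so \eqref{newton} applies. Take $\chi(m)=\omega^{lm}$ with $1\le l\le q-1$. By \eqref{newton} with $g(z)=z^{l-1}$, the sum in \eqref{nq} is a combination of $Y_0,\dots,Y_{q-2}$. Lemma~\ref{growth} then gives $C(\chi)=0$. These characters span the $q$-periodic functions of mean zero, so $C(\chi)=C\operatorname{av}\chi$ with a constant $C$. If $C$ were zero, \eqref{nq} would give $B_0I_j=0$, contrary to Lemma~\ref{firstway}.

\emph{The case $k>j$.} By induction and \eqref{local}, the difference $R^\chi_k-C(\operatorname{av}\chi)S_k$ is supported at the origin. By \eqref{degree} it is homogeneous of degree greater than $-k$. Hence it is zero.
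\end{proof}

\begin{proof}[Proof of Proposition~\ref{step1}]
Let $\chi$ be the indicator of $m+1\equiv r\pmod q$, and let $k=n-1$. The two lemmas give
\[
\frac{Z_{n,\kappa}}n\,B_0\rho^{[r]}_{\beta,n}=\frac Cq\,S_k(\varphi_x)=\frac Cq\binom{n-1}{q-1}Z_{n-q,\kappa}\,e^{-qx^2/2}Q^{(2p)}_{n-q,\kappa}(x).
\]
This is \eqref{collapse} with $B=B_0/C$.
\end{proof}

\section{From characteristic polynomials to GUE}\label{secCluster}

\begin{proposition}\label{step2}
There are an integer $\ell\ge pq-1$ and an operator $A$, polynomial in $N$, such that
\[
A\,Q^{(2p)}_{N,\kappa}(x)=q^{-pN}\,Q^{(2)}_{pN+\ell,\,1}(\sqrt q\,x),\qquad N=0,1,2,\dots
\]
\end{proposition}

By \eqref{duality} we have to study an integral in $2p$ variables with parameter $\theta=q/p$. We lower $\theta$ by integer steps until it is negative.

Let $D_i$ be the Dunkl operators with parameter $\theta>0$ in $t_1,\dots,t_k$. By \eqref{product} and \eqref{skew}, for polynomials $F,G$,
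\begin{equation}\label{adjoint}
\langle G\,(t_i-D_i)F\rangle_{k,\theta}=\langle F\,D_iG\rangle_{k,\theta}.
\end{equation}
Taking $G=1$, we see by induction on the degree that $\langle F\rangle_{k,\theta}$ is a polynomial in $\theta$. This defines it for all $\theta\in\C$. The next lemma uses the shift operator of E.~Opdam \cite{O}, in the form due to G.~Heckman \cite{H}.

\begin{lemma}\label{shift}
Let $\theta\in\C$ and $e=\binom k2$. For every symmetric polynomial $f(t)$ with coefficients in $\C[x,N]$ there is another such polynomial $\tilde f$ with
\[
\langle f\,\Pi^{N+e}\rangle_{k,\theta}=\langle\tilde f\,\Pi^N\rangle_{k,\theta+1},\qquad N=0,1,2,\dots
\]
\end{lemma}

\begin{proof}
The operators $t_i-D_i=-e^{|t|^2/2}D_ie^{-|t|^2/2}$ commute. For a symmetric polynomial $F$, the polynomial $\Delta(t-D)F$ is antisymmetric. So $T_\theta F=\Delta^{-1}\Delta(t-D)F$ is a symmetric polynomial, and $T_\theta1=1$ by comparison of leading terms. For $\theta>0$, \eqref{adjoint} gives
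\[
\langle\Delta^2\,T_\theta F\rangle_{k,\theta}=\bigl(\Delta(D)\Delta\bigr)\langle F\rangle_{k,\theta}.
\]
The case $F=1$ shows that the constant $\Delta(D)\Delta$ equals $\langle\Delta^2\rangle_{k,\theta}$. Therefore $\langle T_\theta F\rangle_{k,\theta+1}=\langle F\rangle_{k,\theta}$. Both sides are polynomials in $\theta$, so this holds for all $\theta$.

Now $D_i(g\Pi^h)=(\Pi D_ig+hg\,\partial_i\Pi)\Pi^{h-1}$ for $h\ge1$. Applying this $e$ times we get $\Delta(t-D)(f\Pi^{N+e})=g\,\Pi^N$, with $g\in\C[x,N,t]$ antisymmetric in $t$. Take $\tilde f=g/\Delta$.
\end{proof}

At a negative rational $\theta$ the variables cluster. The description of the support used in the next proof, and the idea of reading it off the poles of Mehta's integral, are due to P.~Etingof \cite{E}.

\begin{lemma}\label{cluster}
Let $p\ge2$ and $\theta_0=q/p-q$. There are a symmetric polynomial $f_0(t_1,\dots,t_{2p})$ and an integer $K\ge1$ such that for every symmetric polynomial $F$
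\[
\langle f_0F\rangle_{2p,\theta_0}=\iint_{\R^2}F(\underbrace{u,\dots,u}_p,\underbrace{v,\dots,v}_p)\,(u-v)^{2K}e^{-p(u^2+v^2)/2}\,du\,dv .
\]
\end{lemma}

\begin{proof}
By Bernstein's theorem \cite{B}, $|\Delta|^{2\theta}$ extends to a meromorphic family of tempered distributions on $\R^k$. Put $\mu_{k,\theta}=|\Delta|^{2\theta}/Z_{k,\theta}$. For a polynomial $F$, its value on $Fe^{-|t|^2/2}$ is $\langle F\rangle_{k,\theta}$, which has no poles. Such test functions are dense in the Schwartz space, so $\mu_{k,\theta}$ is entire in $\theta$. It is never zero, since $\langle1\rangle_{k,\theta}=1$.

The number $\theta_0$ is negative and has denominator $p$. By \eqref{mehta}, $Z_{k,\theta}$ has a pole of order exactly $\lfloor k/p\rfloor$ at $\theta_0$. So $|\Delta|^{2\theta}$ in fewer than $p$ variables is regular at $\theta_0$. Near a point of $\R^p$ outside the line $t_1=\dots=t_p$, the family $|\Delta|^{2\theta}$ is a tensor product of such families times a smooth factor entire in $\theta$. Hence it is regular at $\theta_0$ near that point, and $\mu_{p,\theta_0}$ is supported on the line.

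This distribution is also invariant under translations along the line. In the coordinates $u=t_1$, $\eta_i=t_i-t_1$ it is therefore a nonzero finite sum $\sum_\nu c_\nu\partial^\nu\delta(\eta)$ with constant coefficients. Choose $\nu$ with $c_\nu\ne0$ and $|\nu|$ maximal, and put $h=\eta^\nu$. Then $h\mu_{p,\theta_0}$ is a nonzero multiple of Lebesgue measure on the line.

Write $t=(t',t'')\in\R^p\times\R^p$ and $V=\prod_{i,l}(t'_i-t''_l)$. For $\re\theta>0$ and a positive integer $b$,
\begin{equation}\label{split}
V^{2b}\mu_{2p,\theta}=\frac{Z_{p,\theta}^2}{Z_{2p,\theta}}\,|V|^{2b+2\theta}\,\mu_{p,\theta}\otimes\mu_{p,\theta}.
\end{equation}
By the Banach--Steinhaus theorem, the distributions $\mu_{p,\theta}\otimes\mu_{p,\theta}$ with $|\theta|\le q$ have order bounded by some $r$. If $2b-2q>r$, then $|V|^{2b+2\theta}$ is a $C^r$ function depending holomorphically on $\theta$ in this disc. So \eqref{split} continues to $\theta_0$, where the ratio $Z_{p,\theta}^2/Z_{2p,\theta}$ is finite and nonzero.

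Multiply by $h(t')h(t'')$. We find that $h(t')h(t'')V^{2b}\mu_{2p,\theta_0}$ is a nonzero multiple of the measure $|u-v|^{2K}du\,dv$ on the plane $t'=(u,\dots,u)$, $t''=(v,\dots,v)$. Here $K=p^2(b+\theta_0)$ is a positive integer. Since $\mu_{2p,\theta_0}$ is symmetric, we can take for $f_0$ a multiple of the symmetrization of $h(t')h(t'')V^{2b}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step2}]
Write $F_N\to G_N$ if an operator polynomial in $N$ takes $F_N$ to $G_N$ for all $N\ge0$. This relation is transitive. We first show that for some integers $K\ge1$ and $\ell_0\ge0$
\begin{equation}\label{arrow}
Q^{(N)}_{2p,q/p}(x)\to p^{-pN}Q^{(pN+\ell_0)}_{2,K}(\sqrt p\,x).
\end{equation}
For $p=1$ take $K=q$ and $\ell_0=0$. For $p\ge2$ put $e=\binom{2p}2$. Applying Lemma~\ref{shift} $q$ times and then \eqref{insertion2}, we get
\[
Q^{(N)}_{2p,q/p}\to\langle f_0\,\Pi^{N+qe}\rangle_{2p,\theta_0}.
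\]
By Lemma~\ref{cluster} the last average equals
\[
\iint\bigl((u-x)(v-x)\bigr)^{p(N+qe)}(u-v)^{2K}e^{-p(u^2+v^2)/2}du\,dv .
\]
Rescaling $u$ and $v$ by $\sqrt p$ gives \eqref{arrow} with $\ell_0=pqe$.

For $k=2$, Lemma~\ref{shift} and \eqref{insertion2} give $Q^{(N)}_{2,K}\to Q^{(N+1)}_{2,K-1}$. Also $Q^{(N)}_{2,1}\to Q^{(N+1)}_{2,1}$, by \eqref{insertion2} with $f=\Pi$. So in \eqref{arrow} we may replace $K$ by $1$ and $\ell_0$ by any sufficiently large $\ell$. This is an identity between polynomials, so we may substitute $\ii x/\sqrt\kappa$ for $x$. Applying \eqref{duality} on both sides, we obtain
\[
Q^{(2p)}_{N,\kappa}(x)\to(-\kappa)^{pN}p^{-pN}(-1)^{pN+\ell}Q^{(2)}_{pN+\ell,1}(\sqrt q\,x)=(-1)^\ell q^{-pN}Q^{(2)}_{pN+\ell,1}(\sqrt q\,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $N=n-q$ and $M=pN+\ell$. Then $M+1-pn$ is a nonnegative constant. Apply to $\rho^{[r]}_{\beta,n}$ the operator $B$ of Proposition~\ref{step1}, and then $e^{-qx^2/2}Ae^{qx^2/2}$ with $A$ from Proposition~\ref{step2}. By \eqref{gueQ} the result is a multiple of $\rho_{2,M+1}(\sqrt q\,x)$. Then lower the order of the ensemble from $M+1$ to $pn$ by \eqref{lower}.

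After division by a constant, we have an operator, polynomial in $n$ and independent of $r$, that takes $\rho^{[r]}_{\beta,n}$ to $\gamma(n)\rho_{2,pn}(\sqrt q\,x)$, where
\[
\gamma(n)=\binom nq\frac{q^{-pn}\,M!}{\prod_{l=0}^{q-1}\Gamma\bigl(1+(pn-pl)/q\bigr)}\prod_{h=pn+1}^{M+1}h .
\]
The numbers $-pl$ run over all residues modulo $q$. By the Gauss multiplication formula, the denominator is $q^{-pn}\Gamma(pn)$ times a rational function of $n$. So $\gamma$ is a real rational function. It is finite and positive at every integer $n\ge q$.

Write $q\gamma=c/c_1$ with coprime real polynomials $c,c_1$. Multiply the operator by $c_1(n)$ and take the real parts of its coefficients. The resulting $\mathcal A$ takes each $\rho^{[r]}_{\beta,n}$ to $q^{-1}c(n)\rho_{2,pn}(\sqrt q\,x)$. Summation over $r$ gives \eqref{link}.
\end{proof}

\section{Explicit differential equations}\label{secExplicit}

\subsection{The cases $\beta=2/m$ and $\beta=2m$}

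\begin{proof}[Proof of Proposition~\ref{family}]
Use Proposition~\ref{step1} with $p=1$, $q=m$, $n=M$, and put $N=M-m$. By the multiplication formula, $Z_{M,\kappa}/Z_{N,\kappa}$ is a constant times $m^{-M}M!$. By \eqref{duality},
\[
Q^{(2)}_{N,1/m}(x/\sqrt m)=\mathrm{const}\cdot m^{-N}\,\mathbb E\bigl[(z_1z_2)^N(z_1-z_2)^{2m}\bigr],
\]
where $z_i=x+\ii t_i$ and $t_1,t_2$ are independent standard normal variables. Both constants are nonzero and independent of $M$. Since $\mathbb Ez_i^k=\He_k(x)$, the right-hand side of \eqref{collapse} at $x/\sqrt m$ is a constant multiple of that of \eqref{turan}.

So a rescaling $L$ of $B$ satisfies \eqref{turan} with $f(x)=m^{1/2}\rho^{[r]}_{2/m,M}(x/\sqrt m)$, for every $r$. Averaging over $r$ gives the first claim.

For the second claim we use Forrester's decimation theorem \cite{F1}. It states that for $\beta=2/m$ and $M=mn+m-1$, the eigenvalues of ranks $m,2m,\dots,nm$, multiplied by $\sqrt m$, form the Gaussian ensemble with $\beta=2m$ of order $n$. Thus the solution with $r=0$ is $m\rho_{2m,n}$.
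\end{proof}

\subsection{The case $\beta=6$}

The left-hand side of \eqref{sixeq} was found from the Virasoro singular vector of level four at weight $1$ and central charge $-7$. We verify the equation directly, with a recursion of Aomoto type as in \cite{RF}.

\begin{proof}[Proof of Proposition~\ref{six}]
We show that both sides of \eqref{sixeq} solve
\begin{equation}\label{third}
F'''+XF'+5xF=0 .
\end{equation}

Put $\nu=3n$, $z_i=x+\ii\sqrt3\,t_i$ and $\Phi_l=z_1\cdots z_l(z_1\cdots z_6)^{n-1}$, and let $v_l=\langle\Phi_l\rangle_{6,1/3}$ for $0\le l\le6$. By \eqref{duality}, $\rho=be^{-x^2/2}v_0$ with $b$ independent of $x$. We have $v_l'=\sum_i\langle\partial_{z_i}\Phi_l\rangle$. Each $i\le l$ contributes $nv_{l-1}$. For $i>l$, integration by parts and symmetrization give
\[
3\langle\partial_{z_i}\Phi_l\rangle=\langle(x-z_i)\Phi_l\rangle-2\sum_{h\ne i}\Bigl\langle\frac{\Phi_l}{z_i-z_h}\Bigr\rangle=xv_l-v_{l+1}+lv_{l-1}.
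\]
So the functions $V_l=(-1)^l\frac{6!}{(6-l)!}\,be^{-x^2/2}v_l$, with $V_{-1}=V_7=0$, satisfy $V_0=\rho$ and
\[
3V_l'=V_{l+1}+(3-l)xV_l-l(7-l)(\nu+6-l)V_{l-1}.
\]
Let $F$ be the left-hand side of \eqref{sixeq}, and put $F_1=3(F'-xF)$ and $F_2=3F_1'+18(\nu+3)F$. The recursion gives
\begin{align*}
F={}&V_4+6xV_3+(20x^2-8\nu-44)V_2+40x(x^2-\nu-7)V_1\\
&+40\bigl(x^4-2(\nu+7)x^2+\nu^2+5\nu+13\bigr)V_0,\\
F_1={}&V_5+2xV_4+(2x^2-20\nu-50)V_3\\
&-24(\nu+3)\bigl(4xV_2+5(2x^2-\nu-4)V_1+10x(x^2-\nu-7)V_0\bigr),\\
F_2={}&V_6-12\nu(V_4+xV_3)+72\nu(\nu+3)\bigl(3V_2+10xV_1+10(x^2-3)V_0\bigr).
\end{align*}
One more differentiation gives $F_2'+xF_2+6\nu F_1=0$, which is \eqref{third}.

Next put $\Omega=u''+(X+4)u$. Equation \eqref{gue} says that $\Omega'=-3xu$. The right-hand side of \eqref{sixeq} is $\frac43\Theta$, where
\begin{align*}
\Theta&=(X-6)\Omega-3xu'+18u,&\Theta'&=-5x\Omega+15u'+30xu,\\
\Theta''&=10\Omega+30xu'+15(x^2-X-2)u,&\Theta'''&=30x\Omega+15(x^2-X)u'-30x(X+3)u .
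\end{align*}
Hence $\Theta$ also solves \eqref{third}.

Both $F$ and $\Theta$ are polynomials times $e^{-x^2/2}$. In any nonzero solution of \eqref{third} of this form the polynomial has degree $6n-2$, as its leading term shows. So such solutions form a space of dimension at most one. It remains to compare integrals. By \cite[(3.28), (3.29)]{WF}, after rescaling,
\[
\int x^2\rho_{\beta,n}=\kappa n^2+(1-\kappa)n,\qquad
\int x^4\rho_{\beta,n}=2\kappa^2n^3+5\kappa(1-\kappa)n^2+(3\kappa^2-5\kappa+3)n .
\]
Integration by parts now gives $\int F=40n(3n+1)(3n+2)$ and $\int\Theta=30n(3n+1)(3n+2)$. Therefore $F=\frac43\Theta$.
\end{proof}

\section{Moment generating functions and moments}\label{secMoments}

Write $(\mathcal Lf)(s)=\int_\R e^{sx}f(x)\,dx$ and $m_k(\beta,n)=\int_\R x^k\rho_{\beta,n}(x)\,dx$, with $m_k=0$ for $k<0$.

\begin{corollary}
Let $\beta=2p/q$ and $c$ be as in Theorem~\ref{main}. There are a differential operator $\hat{\mathcal A}$ in $s$ with coefficients in $\R[s,n]$, and finitely many polynomials $\alpha_l(k,n)$, $l\in\mathbb Z$, such that for $n\ge q$ and $k\ge0$
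\begin{align*}
\hat{\mathcal A}(\mathcal L\rho_{\beta,n})(s)&=c(n)\,(\mathcal L\rho_{2,pn})(s/\sqrt q),\\
\sum_l\alpha_l(k,n)\,m_{k+l}(\beta,n)&=c(n)\,q^{-k/2}\,m_k(2,pn).
\end{align*}
\end{corollary}

\begin{proof}
On $\R$ each derivative of $\rho_{\beta,n}$ is bounded by a polynomial times $e^{-x^2/2}$, as one sees by differentiating $I_m$ under the integral. So we may integrate \eqref{link} by parts against $\sqrt q\,e^{sx}$ and against $\sqrt q\,x^k$. Up to the factor $\sqrt q$, a term $x^a\rho_{\beta,n}^{(b)}$ gives $\partial_s^a\bigl((-s)^b\mathcal L\rho_{\beta,n}\bigr)$ in the first case and $(-1)^bb!\binom{k+a}bm_{k+a-b}(\beta,n)$ in the second.
\end{proof}

The same integration applied to \eqref{sixeq} gives the analogue of Ledoux's coupled recurrence for $\beta=6$.

\begin{corollary}
Let $n\ge1$, $H=12n+4$, $b_k=m_k(6,n)$ and $a_k=m_k(2,3n+2)$. For all $k\ge0$,
\begin{multline*}
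4b_{k+4}-8Hb_{k+2}+(4H^2-45k^2-126k-108)b_k\\
+45Hk(k-1)b_{k-2}+81k(k-1)(k-2)(k-3)b_{k-4}\\
=\frac43\Bigl(a_{k+4}-2(H-1)a_{k+2}+(H^2-2H-5-k^2)a_k+(H-6)k(k-1)a_{k-2}\Bigr).
\end{multline*}
\end{corollary}

\appendix
\section{Some properties of Dunkl operators and Hermite functions}

Let $\sigma_{il}$ exchange $y_i$ and $y_l$. The \emph{Dunkl operators} with parameter $\theta$ are
\[
D_i=\partial_i+\theta\sum_{l\ne i}\frac{1-\sigma_{il}}{y_i-y_l}.
\]
They commute, are permuted by permutations of the variables, preserve polynomials, and act continuously on the Schwartz space, see \cite{DX}. For symmetric $G$,
\begin{equation}\label{product}
D_i(FG)=G\,D_iF+F\,\partial_iG .
\end{equation}
Let $\theta>0$, let $\varphi$ be a Schwartz function, and let $F\in C^1$ have polynomial growth together with its gradient. Then
\begin{equation}\label{skew}
\int F\,(D_i\varphi)\,|\Delta|^{2\theta}dy=-\int(D_iF)\,\varphi\,|\Delta|^{2\theta}dy .
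\end{equation}

Let $P_\mu$ be the monic \emph{Jack polynomials} with parameter $1/\theta$, see \cite[VI.10]{M}. They form a homogeneous basis of the ring of symmetric functions. In $k$ variables, $P_\mu=0$ if $\mu$ has more than $k$ parts, and $P_\mu=(y_1\cdots y_k)^r$ if $\mu$ has $k$ parts equal to $r$. D.~Brennecken and M.~R\"osler \cite{BR} proved that for $G=(y_1\cdots y_k)^a$, $a\in\C$, on the positive orthant,
\begin{equation}\label{cayley}
P_\mu(D)\,G=(-1)^{|\mu|}[-a]_\mu\,P_\mu(1/y)\,G,\qquad[b]_\mu=\prod_{(i,l)\in\mu}\bigl(b+l-1-\theta(i-1)\bigr),
\end{equation}
where $(i,l)$ is the box in row $i$ and column $l$. By \eqref{product} this is an identity of rational functions for $P_\mu(D_1+a/y_1,\dots,D_k+a/y_k)1$. So it also holds off the coordinate hyperplanes for $G=\chi(n_+(y))\prod_i|y_i|^a$, and on all of $\R^k$ when $\re a$ is large.

Finally, let $\psi_k=(\sqrt{2\pi}\,k!)^{-1/2}\He_k(x)e^{-x^2/4}$, so that $u=\rho_{2,M}=\sum_{k<M}\psi_k^2$. We have
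\[
\psi_M'=\sqrt M\,\psi_{M-1}-\tfrac x2\psi_M,\qquad\psi_{M-1}'=\tfrac x2\psi_{M-1}-\sqrt M\,\psi_M .
\]
Together with the Christoffel--Darboux formula $u=\sqrt M(\psi_M'\psi_{M-1}-\psi_M\psi_{M-1}')$, these give
\[
u'=-\sqrt M\,\psi_M\psi_{M-1},\qquad u''=M(\psi_M^2-\psi_{M-1}^2),\qquad u-xu'=M(\psi_M^2+\psi_{M-1}^2).
\]
Solving for $\psi_{M-1}^2$, we obtain
\begin{equation}\label{lower}
(\partial_x^2+x\partial_x+2M-1)\,\rho_{2,M}=2M\,\rho_{2,M-1}.
\end{equation}

\end{document}
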